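# The Worst-Case Price of Orthogonal Access in Multiuser MIMO-OFDM Is Logarithmic in the Spectral Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal schedulers separate users in time, in frequency and, through zero forcing, in space. This paper determines how much of the Shannon capacity region they can lose in a Gaussian cell with $J$ single-antenna users, $M$ access-point antennas, perfect channel knowledge, and average power constraints. The results include: i) a proof that on any subcarrier, every achievable uplink or downlink rate vector with sum $C$ is achievable orthogonally, with the same power, after division by $O(\ln(2+C))$, uniformly in $J$ and $M$; ii) the exact worst-case factor for $M=1$, which is asymptotic to $\ln C$; and iii) the order $\min\{J,\ \ln\ln\rho+\ln\min(J,M,\rho)\}$ of the worst-case factor over static single-subcarrier downlinks with signal-to-noise ratio $\rho\ge16$. The lower bounds hold against all time-shared linear beamforming of Gaussian streams without symbol extension. The upper bound extends, up to a small additive loss, to every ergodic fading law with finite mean gain. For bounded i.i.d. fading, it also yields an on-line scheduler.**

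***Index Terms*—Capacity region, determinantal sampling, OFDM, resource allocation and scheduling, zero forcing.**

## I. Introduction

Broadband wireless systems usually keep their users from interfering with one another. Orthogonal frequency division multiplexing (OFDM) separates them across subcarriers, and an access point (AP) with several antennas can also separate them by zero forcing. Each link then needs only a single-user code. The standard capacity-achieving schemes instead use superposition coding, successive decoding, or dirty-paper coding. A basic design question is how much rate this additional complexity can buy.

For a single-antenna AP, the best orthogonal allocation is well understood. Wang and Giannakis [1] showed that under continuous fading it water-fills power and gives each subcarrier to one user; see also [2]. They noted that the resulting region is not the Shannon capacity region, and did not quantify the difference. The difference matters for the fair, rate-constrained scheduling considered in [1], because such scheduling operates away from the point of maximum sum rate.

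Strict suboptimality of orthogonal access goes back to [3]. It has been quantified at low power [4], for two users near the sum-rate point [5], and for specific cell models [6]. With $M$ antennas and $J$ users, the downlink sum capacity is at most $\min(M,J)$ times the time-division rate [7]. High-SNR offsets of zero forcing are known for fixed full-rank channels [8], and zero forcing is asymptotically sum-rate optimal for many i.i.d. Rayleigh users [9]. For the entire region of an arbitrary channel, equal time sharing loses at most a factor $J$. We are not aware of an earlier determination of the true order of this loss, even for one antenna.

This paper shows that, with perfect channel knowledge and average power constraints, the worst-case loss per subcarrier is logarithmic in the total spectral efficiency. The guarantee holds for all users simultaneously, whatever the channel vectors. For one antenna the factor is found exactly. For static downlinks its order is found jointly in $J$, $M$, and the signal-to-noise ratio (SNR), for SNR at least 16.

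Several ingredients have precedents. Users are selected by a determinantal point process [11], a tool used for link scheduling in [12], [13]. The cancellation in Lemma 1 is the one behind volume sampling [14], and drawing a threshold on a logarithmic scale is familiar from item pricing [15]. The worst-case viewpoint is that of Chan, Wang, and Jafar [10], who used a hierarchical network to obtain a logarithmic gain from transmitter cooperation in a different model. Doubly exponential scales also appear in lower bounds for link scheduling [22]. The main new steps are a threshold rule that handles arbitrarily unequal user priorities, and a channel in which every linear scheme must give up almost all priority levels.

Section II fixes the model. Section III compares orthogonal allocation with the capacity region, and Section IV gives the on-line scheduler. Numerical values appear in Section V and conclusions in Section VI. Proofs are collected in the Appendix.

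## II. Modeling Preliminaries

An AP with $M$ antennas serves $J$ single-antenna users over $K$ subcarriers. User $j$ has channel $\mathbf h_{j,k}\in\mathbb C^M$ on subcarrier $k$. In the downlink it observes $\mathbf h_{j,k}^H\mathbf x_k$, and in the uplink the AP observes $\sum_j\mathbf h_{j,k}x_{j,k}$. Both observations are corrupted by unit-variance white Gaussian noise. Two operating conditions apply throughout.

**oc-1)** The state $\boldsymbol\gamma=\{\mathbf h_{j,k}\}$ follows a stationary ergodic block-fading process and is known to all terminals.

**oc-2)** Only average power is constrained. The downlink has a total budget $P$. The uplink has individual budgets, whose sum is also denoted by $P$.

A channel is called *static* if $K=1$ and $\boldsymbol\gamma$ is deterministic.

Fix a subcarrier and a state, and drop $k$. For powers $\mathbf p\ge\mathbf0$, define

$$
\begin{aligned}
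f_{\mathbf p}(S)&:=\ln\det\Big(\mathbf I+\sum_{j\in S}p_j\mathbf h_j\mathbf h_j^H\Big),\\
\mathcal P(\mathbf p)&:=\Big\{\mathbf r\ge\mathbf0:\ \sum_{j\in S}r_j\le f_{\mathbf p}(S)\ \ \forall S\subseteq[J]\Big\}.
\end{aligned}\tag{1}
$$

An *orthogonal schedule* assigns time fractions $\alpha_T$, summing to one, to sets $T$ of users with linearly independent channels. It serves each set by zero forcing. Let $\Delta_j(T)$ be the squared distance from $\mathbf h_j$ to the span of the other channels in $T$. If $j\in T$ is given power $\tilde p_j(T)$, its rate in either link direction is

$$R_j=\sum_{T\ni j}\alpha_T\ln\big(1+\tilde p_j(T)\Delta_j(T)\big).\tag{2}$$

Let $\mathcal Z(\mathbf p)$ consist of the nonnegative vectors dominated by such an $\mathbf R$, where $\sum_{T\ni j}\alpha_T\tilde p_j(T)\le p_j$ for all $j$. This set is compact and convex, since (2) extends to a continuous concave function of the variables $\alpha_T$ and $\alpha_T\tilde p_j(T)$.

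Three ergodic regions will be compared.

- $\mathcal C$ is the closure of the set of vectors $\sum_k\mathbb E\,\mathbf r_k(\boldsymbol\gamma)$, where $\mathbf r_k(\boldsymbol\gamma)\in\mathcal P(\mathbf p_k(\boldsymbol\gamma))$ and the powers obey oc-2).
- $\mathcal O$ is defined likewise, with $\mathcal Z$ in place of $\mathcal P$. For $M=1$ it is the region of [1].
- $\mathcal L$ is the region of *linear schemes*. These time-share arbitrary beamformers and powers, send one proper Gaussian stream per user and subcarrier without symbol extension, and treat interference as noise.

We use three known facts.

**(F1)** $\mathcal C$ is the Shannon capacity region, in both the uplink and the downlink [17]–[20]. In particular, $\mathcal O\subseteq\mathcal L\subseteq\mathcal C$.

**(F2)** The function $f_{\mathbf p}$ is nondecreasing and submodular. The set $\mathcal P(\mathbf p)$ consists of the nonnegative vectors dominated by convex combinations of the successive-decoding rate vectors [17], [20].

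**(F3)** Signal-to-interference-plus-noise ratios (SINRs) attained by downlink beamforming are also attainable in the uplink with the same total power [21]. The largest uplink SINR of user $j$ under a linear receiver is

$$p_j\mathbf h_j^H\Big(\mathbf I+\sum_{i\ne j}p_i\mathbf h_i\mathbf h_i^H\Big)^{-1}\mathbf h_j.\tag{3}$$

*Notation:* Rates are in nats, $[J]=\{1,\dots,J\}$, and $[x]^+=\max(x,0)$. Vector inequalities hold entrywise, and $\preceq$ is the positive semidefinite order.

## III. Orthogonal Allocation and the Capacity Region

This section constructs an orthogonal schedule for an arbitrary channel, and then shows that its loss has the best possible order.

### A. Determinantal User Selection

Put $\mathbf v_j=\sqrt{p_j}\,\mathbf h_j$, and let $\mathbf V_T$ have columns $\mathbf v_j$, $j\in T$. For parameters $t_j\in[0,1]$, set

$$\alpha_T=\frac{\det(\mathbf V_T^H\mathbf V_T)\prod_{j\in T}t_j}{\det\big(\mathbf I+\sum_jt_j\mathbf v_j\mathbf v_j^H\big)}.\tag{4}$$

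The principal-minor expansion of the denominator shows that these fractions sum to one. Differentiating that expansion shows that user $j$ is served for a fraction of time

$$\pi_j=t_j\mathbf v_j^H\Big(\mathbf I+\sum_it_i\mathbf v_i\mathbf v_i^H\Big)^{-1}\mathbf v_j.\tag{5}$$

**Lemma 1:** Under (4), give each user with $\pi_j>0$ the power $p_j/\pi_j$ whenever it is served. Then its average power is $p_j$, and $R_j\ge\pi_j\ln(1+1/t_j)$.

*Proof:* See Appendix A. ∎

Thus $t_j=e^{-q_j}$ guarantees user $j$ an average rate of at least $q_j$ while it is served. Raising this threshold reduces $\pi_j$. The task is to balance the two effects for all users at once.

### B. A Logarithmic Bound for Every Channel

Let $C\ge1$ and $m=\min(M,C)$. Choose $0<\eta\le1$, $b>1$, and $\delta>0$ with $3\delta<1-1/b$, and define

$$\Lambda=\ln\frac C\delta+\frac1\eta\ln\frac m{\eta\delta^2},\qquad G=\frac{2+b^\eta\Lambda}{1-1/b-3\delta}.\tag{6}$$

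For weights $\mathbf w\ge\mathbf0$, integrating the constraints in (1) gives

$$\mathbf w^T\mathbf r\le W(\mathbf w,\mathbf p):=\int_0^\infty f_{\mathbf p}(\{j:w_j>u\})\,du,\qquad\forall\,\mathbf r\in\mathcal P(\mathbf p).\tag{7}$$

**Algorithm 1** *Randomized orthogonal allocation:*

1. **Normalize** $\mathbf w$ so that $W(\mathbf w,\mathbf p)=1$. If $W=0$, stay idle.
2. **With probability** $2/(2+b^\eta\Lambda)$, serve one user from $H=\{j:w_j>1\}$. Choose $j$ with probability $\alpha_j=\|\mathbf v_j\|^2/\sum_{i\in H}\|\mathbf v_i\|^2$, and use power $p_j/\alpha_j$. If the denominator vanishes, stay idle.
3. **Otherwise**, draw $\ln\theta$ uniformly from $[\ln\theta_0,\ln\theta_1]$, where $\theta_0=(\eta\delta/m)(\delta/C)^\eta$ and $\theta_1=1/\delta$. Use the schedule of Lemma 1 with
$$t_j=\exp\big(-\theta/w_j^{1+\eta}\big),$$
and with $t_j=0$ if $w_j=0$.

Standard determinantal sampling [11] implements this in time polynomial in $M$ and, apart from sorting the weights, linear in $J$.

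**Proposition 1:** If $f_{\mathbf p}([J])\le C$, the expected rate vector $\mathbf R$ of Algorithm 1 lies in $\mathcal Z(\mathbf p)$ and satisfies $\mathbf w^T\mathbf R\ge W(\mathbf w,\mathbf p)/G$.

*Proof:* See Appendix B. ∎

The exponent $1+\eta$ drives the proof. It makes the guaranteed reward per service, $w_jq_j=\theta w_j^{-\eta}$, larger for users of *lower* weight. When such a user displaces one of higher weight, the guaranteed reward therefore increases.

The next lemma replaces the condition on $f_{\mathbf p}([J])$ by a condition on the target rates.

**Lemma 2:** If $\mathbf r\in\mathcal P(\mathbf p)$, there is $\mathbf p'\le\mathbf p$ with $\mathbf r\in\mathcal P(\mathbf p')$ and $f_{\mathbf p'}([J])=\|\mathbf r\|_1$.

*Proof:* See Appendix A. ∎

Together, these statements give the main achievability result.

**Theorem 1:** Let $J$, $M$, and the channel vectors be arbitrary. Let $C\ge1$ and $m=\min(M,C)$. If $\mathbf r\in\mathcal P(\mathbf p)$ and $\|\mathbf r\|_1\le C$, then $\mathbf r/G\in\mathcal Z(\mathbf p)$ for

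$$G=6\ln(mC)+59\le12\ln C+59.\tag{8}$$

For every $\epsilon>0$, the same holds with $G=(1+\epsilon)\ln C+c_\epsilon(1+\ln m)$, where $c_\epsilon$ depends only on $\epsilon$.

*Proof:* See Appendix C. ∎

Applying the theorem on each subcarrier and in each state covers general fading.

**Corollary 1:** Consider an uplink or downlink with any fading law for which

$$\bar\rho:=\frac P{K^2}\sum_k\mathbb E\max_j\|\mathbf h_{j,k}\|^2<\infty.$$

Let $0<\zeta\le1/2$. For every $\bar{\mathbf r}\in\mathcal C$, there is $\mathbf0\le\bar{\mathbf r}'\le\bar{\mathbf r}$ with $\|\bar{\mathbf r}-\bar{\mathbf r}'\|_1\le K\zeta$ and $\bar{\mathbf r}'/G\in\mathcal O$, where

$$G=12\ln M+6\ln\Big(2\ln\frac{M+\sqrt{M\bar\rho}}\zeta\Big)+59.$$

The factor (8) does not involve the channel gains. It therefore also applies under per-antenna or per-site power limits, such as those of cooperating APs.

**Corollary 2:** Let $C\ge1$. Suppose that $\mathbf r$, with $\|\mathbf r\|_1\le C$, is achievable in a static downlink with average input covariance at most $\mathbf Q$. Let $G$ be as in (8). For every $\epsilon>0$, the vector $\mathbf r/G$ is achievable by time-sharing interference-nulling beamformers with average covariance at most $\mathbf Q+\epsilon\mathbf I$.

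*Proof of the corollaries:* See Appendix C. ∎

### C. The Exact Factor for One Antenna

For $s>1$, let $y(s)$ be the positive solution of $(e^y-1)/y=s$. Since $e^{y/2}\le(e^y-1)/y\le e^y$, we have $\ln s\le y(s)\le2\ln s$. For $C>0$, let $G_1(C)$ be the solution $G>1$ of

$$\int_0^C\frac{dx}{y(Ge^x)}=G.\tag{9}$$

The solution exists and is unique, because the left side decreases continuously from $\infty$ to $0$.

**Theorem 2:** Let $M=1$ and $C>0$.

1. If $\mathbf r\in\mathcal P(\mathbf p)$ and $\|\mathbf r\|_1\le C$, then $\mathbf r/G_1(C)\in\mathcal Z(\mathbf p)$.
2. For every $0<G'<G_1(C)$, there are a static downlink and a static uplink, each having a point $\mathbf r\in\mathcal C$ with $\|\mathbf r\|_1=C$ and $\mathbf r/G'\notin\mathcal L$.
3. As $C\to\infty$, $G_1(C)=\ln C-\ln\ln\ln C+o(1)$.

*Proof:* See Appendix D. ∎

Hence $G_1(C)$ is exactly the worst-case cost, per subcarrier and state, of excluding superposition coding in [1]. Theorem 2 also shows that the logarithm in Theorem 1 is necessary.

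### D. Dependence on Users, Antennas, and SNR

Consider static downlinks with $J$ users, $M$ antennas, gains $\|\mathbf h_j\|\le1$, and budget $\rho$. Let $\Gamma_{\mathcal O}(J,M,\rho)$ be the least $G$ such that $\mathcal C\subseteq G\mathcal O$ for all of them. Define $\Gamma_{\mathcal L}$ in the same way.

**Theorem 3:** There are absolute constants $c_1,c_2>0$ such that, for all $J,M\ge1$ and $\rho\ge16$,

$$
\begin{gathered}
c_1\Xi\le\Gamma_{\mathcal L}(J,M,\rho)\le\Gamma_{\mathcal O}(J,M,\rho)\le c_2\Xi,\\
\Xi:=\min\{J,\ \ln\ln\rho+\ln\min(J,M,\rho)\}.
\end{gathered}\tag{10}
$$

For fixed $M$ and $\rho\to\infty$, both $\sup_J\Gamma_{\mathcal L}$ and $\sup_J\Gamma_{\mathcal O}$ equal $(1+o(1))\ln\ln\rho$.

*Proof:* See Appendix E. ∎

The two logarithmic terms have different causes. The first comes from users of very different strength that share one spatial direction. The second comes from a tree of priority levels, in which serving a sizable group at one level jams its ancestors. Successive decoding serves all levels together, whereas a linear scheme serves essentially one node on each branch.

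Continuously distributed gains need not remove the loss. Multiply each $\mathbf h_j$ by a random scalar whose squared modulus lies in $[1/2,1]$. By (F3), $\mathcal L$ cannot grow, while by (1), $\mathcal C$ shrinks by at most a factor of two.

## IV. Utility-Based Scheduling With Unknown Fading Law

Algorithm 1 fits into stochastic dual iterations of the kind used in [1]. Their guarantee can then be stated against capacity-achieving transmission. Consider the downlink under the following assumption.

**(A1)** The states are i.i.d. across slots, and $\|\mathbf h_{j,k}\|^2\le g_{\max}$. The utility $U$ is continuous, concave, and nondecreasing on $\mathbb R_+^J$.

Fix $p_{\max}>0$. Let $\mathcal C'\subseteq\mathcal C$ consist of the average rates of policies with $\|\mathbf p_k(\boldsymbol\gamma)\|_1\le p_{\max}$. Put $C=\max\{1,M\ln(1+p_{\max}g_{\max}/M)\}$, take $G$ from (6), and choose a stepsize $\beta>0$.

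**Algorithm 2** *On-line dual scheduling:*

1. **Initialize** $\lambda=0$ and $\boldsymbol\mu=\mathbf0$.
2. **In each slot**, choose $\mathbf x$ to maximize $U(\mathbf x)-\boldsymbol\mu^T\mathbf x$ over $[0,KC]^J$. On each subcarrier, choose $\mathbf p_k\ge\mathbf0$ to maximize the concave function $W(\boldsymbol\mu,\mathbf p)/G-\lambda\|\mathbf p\|_1$ subject to $\|\mathbf p\|_1\le p_{\max}$.
3. **Run** Algorithm 1 with $(\boldsymbol\mu,\mathbf p_k)$, observe the resulting rates $\mathbf R_k$, and update
$$\boldsymbol\mu\leftarrow\Big[\boldsymbol\mu+\beta\Big(\mathbf x-\sum_k\mathbf R_k\Big)\Big]^+,\qquad\lambda\leftarrow\Big[\lambda+\beta\Big(\sum_k\|\mathbf p_k\|_1-P\Big)\Big]^+.\tag{11}$$

**Theorem 4:** Under (A1), let $\bar{\mathbf R}_N$ and $\bar P_N$ be the expected rate vector and power of Algorithm 2, averaged over the first $N$ slots. There is a constant $B_0$, independent of $\beta$, such that

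$$\limsup_{N\to\infty}\bar P_N\le P,\qquad\liminf_{N\to\infty}U(\bar{\mathbf R}_N)\ge\sup_{\bar{\mathbf r}\in\mathcal C'}U(\bar{\mathbf r}/G)-\beta B_0.$$

*Proof:* See Appendix F, which combines Proposition 1 with the standard drift argument [16]. ∎

## V. Numerical Illustration

In a static single-antenna downlink with SNR $\rho$, every achievable sum rate is at most $\ln(1+\rho)$. Solving (9) at this value gives the following approximate factors.

| SNR | 10 dB | 20 dB | 30 dB | 60 dB |
|---|---|---|---|---|
| $G_1(\ln(1+\rho))$ | 1.31 | 1.51 | 1.68 | 2.05 |

At 30 dB, orthogonal access therefore delivers at least about 59% of any achievable rate vector, for any number of users and any path losses. The constants in (8) have not been optimized. For $M>1$, that bound establishes the growth rate but is loose for small systems.

## VI. Conclusion

With perfect channel knowledge and average power constraints, time sharing and zero forcing attain every achievable rate vector on a subcarrier to within a factor logarithmic in its sum. The factor was determined exactly for one antenna. For static downlinks with SNR at least 16, its worst-case order was determined jointly in the numbers of users and antennas and the SNR, and general linear beamforming was shown to have the same order. The sharp coefficient of $\ln M$ remains open, as do the effects of symbol extensions and imperfect channel knowledge.

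## Appendix: Proofs

### A. Proof of Lemmas 1 and 2

*Lemma 1.* The power claim is immediate. If $j\in T$ and $\alpha_T>0$, the base-times-height formula for Gram determinants gives

$$\alpha_T=\alpha_{T\setminus j}\,t_jp_j\Delta_j(T).$$

The SNR of user $j$ in $T$ is $p_j\Delta_j(T)/\pi_j$. Its mean reciprocal, conditioned on $j$ being served, is

$$\sum_{T\ni j,\ \alpha_T>0}\frac{\alpha_T}{\pi_j}\cdot\frac{\pi_j}{p_j\Delta_j(T)}=t_j\sum_{T\ni j,\ \alpha_T>0}\alpha_{T\setminus j}\le t_j.$$

The function $x\mapsto\ln(1+1/x)$ is convex and decreasing, so Jensen's inequality proves the lemma.

*Lemma 2.* Minimize $\|\mathbf p'\|_1$ over the compact set $\{\mathbf0\le\mathbf p'\le\mathbf p:\mathbf r\in\mathcal P(\mathbf p')\}$. Call $S$ tight if its constraint in (1) holds with equality at the minimizer. Every $j$ with $p'_j>0$ belongs to a tight set, since otherwise $p'_j$ could be reduced. By submodularity, the union $S$ of all tight sets is tight. Hence

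$$f_{\mathbf p'}([J])=f_{\mathbf p'}(S)=\sum_{j\in S}r_j\le\|\mathbf r\|_1\le f_{\mathbf p'}([J]).$$

### B. Proof of Proposition 1

Step 2 of the algorithm gives a point of $\mathcal Z(\mathbf p)$, and so does Step 3 for each $\theta$. Their average also lies in this compact convex set.

The claimed inequality is homogeneous in $\mathbf w$ and trivial if $W=0$, so assume $W=1$. Put

$$\mathbf A(u)=\mathbf I+\sum_{j:\,w_j>u}\mathbf v_j\mathbf v_j^H,\qquad F(u)=\ln\det\mathbf A(u).$$

The function $F$ is nonincreasing and has integral one. Therefore $F(u)\le\min(C,1/u)$.

*1) The single-user branch.* Let $s=\sum_{j\in H}\|\mathbf v_j\|^2$. Then $\ln(1+s)\le F(1)\le1$, so $s\le e-1$. If $s>0$, user $j\in H$ obtains rate $\|\mathbf v_j\|^2\ln(1+s)/s\ge\|\mathbf v_j\|^2/2$. Also, $F(u)\le\sum_{w_j>u}\|\mathbf v_j\|^2$. The weighted rate $Z_0$ of this branch thus satisfies

$$2Z_0\ge\sum_{j\in H}w_j\|\mathbf v_j\|^2\ge\int_1^\infty F(u)\,du.\tag{12}$$

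This also holds if $s=0$.

*2) The determinantal branch for fixed $\theta$.* Write $q(u)=\theta u^{-1-\eta}$ and $\Pi(u)=\sum_{w_j\le u}\pi_j$. Users of weight zero have $\pi_j=0$. By Lemma 1, the weighted rate satisfies

$$
\begin{aligned}
Z(\theta)&\ge\sum_{j:\,w_j>0}\theta w_j^{-\eta}\pi_j=\eta\int_0^\infty q(u)\Pi(u)\,du\\
&=\eta b^{-\eta}\int_0^\infty q(u)\Pi(bu)\,du.
\end{aligned}\tag{13}
$$

By (5), $\Pi(bu)=\operatorname{tr}[\mathbf Y(\mathbf X+\mathbf Y)^{-1}]$, where

$$
\begin{aligned}
\mathbf X&=\mathbf I+\sum_{w_j>bu}t_j\mathbf v_j\mathbf v_j^H\preceq\mathbf A(bu),\\
\mathbf Y&=\sum_{w_j\le bu}t_j\mathbf v_j\mathbf v_j^H\succeq e^{-q(u)}\big(\mathbf A(u)-\mathbf A(bu)\big).
\end{aligned}
$$

The second inequality holds because $t_j\ge e^{-q(u)}$ whenever $w_j>u$. The trace is nonincreasing in $\mathbf X$. It is nondecreasing in $\mathbf Y$, since it equals $M-\operatorname{tr}[\mathbf X(\mathbf X+\mathbf Y)^{-1}]$.

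Let $\sigma_1,\dots,\sigma_M\ge0$ be the eigenvalues of $\mathbf A(bu)^{-1}(\mathbf A(u)-\mathbf A(bu))$, and define

$$\phi_u(q)=\sum_i\ln(1+\sigma_ie^{-q}).$$

Then $\phi_u(0)=F(u)-F(bu)$, and the two monotonicity properties give

$$\Pi(bu)\ge\sum_i\frac{\sigma_ie^{-q(u)}}{1+\sigma_ie^{-q(u)}}=-\phi_u'(q(u)).\tag{14}$$

*3) Averaging over $\theta$.* We have $\ln(\theta_1/\theta_0)=\eta\Lambda$, and $d\theta/\theta=dq/q$ for fixed $u$. Insert (14) in (13), restrict $u$ to $[\delta/C,1]$, and exchange the nonnegative integrals. This yields

$$b^\eta\Lambda\,\mathbb EZ(\theta)\ge\int_{\delta/C}^1\Big[\phi_u(\theta_0u^{-1-\eta})-\phi_u(\theta_1u^{-1-\eta})\Big]du.\tag{15}$$

Three estimates bound the right side. First, since $\phi_u(0)\le C$,

$$\int_{\delta/C}^1\phi_u(0)\,du\ge\int_0^1[F(u)-F(bu)]\,du-\delta\ge\int_0^1F(u)\,du-\frac1b-\delta.$$

Second, for $q\ge0$ we have $-\phi_u'(q)\le\sum_i\sigma_i/(1+\sigma_i)\le\min(M,\phi_u(0))\le m$. Hence

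$$\int_{\delta/C}^1\big[\phi_u(0)-\phi_u(\theta_0u^{-1-\eta})\big]du\le\frac{m\theta_0}\eta\Big(\frac C\delta\Big)^\eta=\delta.$$

Third, $\phi_u(q)\le e^{-q}\sum_i\sigma_i\le e^{\phi_u(0)-q}$. For $u\le1$, it follows that

$$\phi_u(\theta_1u^{-1-\eta})\le\exp\Big(\frac1u-\frac1{\delta u}\Big)\le e^{1-1/\delta}\le\delta.$$

Substituting these estimates in (15) and adding (12) gives

$$2Z_0+b^\eta\Lambda\,\mathbb EZ(\theta)\ge1-1/b-3\delta.$$

The left side equals $(2+b^\eta\Lambda)\,\mathbf w^T\mathbf R$, which proves the proposition.

### C. Proof of Theorem 1 and Its Corollaries

*Theorem 1.* By Lemma 2, we may assume $f_{\mathbf p}([J])\le C$. Let $G$ be given by (6), and suppose that $\mathbf r/G\notin\mathcal Z(\mathbf p)$. This set is compact, convex, and downward closed in $\mathbb R_+^J$. Some $\mathbf w\ge\mathbf0$ therefore satisfies

$$\mathbf w^T\mathbf r/G>\max_{\mathbf R\in\mathcal Z(\mathbf p)}\mathbf w^T\mathbf R.$$

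This contradicts (7) and Proposition 1.

Taking $(\eta,b,\delta)=(1,2,1/18)$ in (6) gives $G=6\ln(mC)+6+18\ln18$, which is smaller than the value in (8). Taking $\eta=\delta=1/b<1/4$ makes the coefficient of $\ln C$ equal to $\delta^{-\delta}/(1-4\delta)$. This tends to one as $\delta\to0$, and the second claim follows.

*Corollary 1.* Put $C=2M\ln((M+\sqrt{M\bar\rho})/\zeta)\ge1$. Given a policy $(\mathbf r_k,\mathbf p_k)$, scale $\mathbf r_k$ down to sum $C$ whenever its sum is larger. Apply Theorem 1 in every state, with a measurable choice of schedule. Since $m\le M$, the stated $G$ suffices.

To bound the discarded rate, let $s=\|\mathbf p_k\|_1\max_j\|\mathbf h_{j,k}\|^2$. Then $\|\mathbf r_k\|_1\le M\ln(1+s/M)$. Using $[\ln x]^+\le\sqrt x$, we get

$$\big[\|\mathbf r_k\|_1-C\big]^+\le Me^{-C/(2M)}\sqrt{1+s/M}\le e^{-C/(2M)}\big(M+\sqrt{Ms}\big).$$

By Cauchy–Schwarz, the average of $\sqrt s$ over states and subcarriers is at most $\sqrt{\bar\rho}$. The expected total loss is thus at most $K\zeta$. Limit points of such rate vectors are handled by passing to a convergent subsequence.

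*Corollary 2.* Let $\mathcal Q$ be the set of Hermitian matrices that dominate the average covariance of some time-shared nulling scheme achieving $\mathbf r/G$. It is convex, and it is nonempty by (F1) and Theorem 1. It suffices to show that $\mathbf Q$ lies in its closure.

Otherwise, some Hermitian $\boldsymbol\Psi$ satisfies

$$\operatorname{tr}\boldsymbol\Psi\mathbf Q<\inf_{\mathbf Q'\in\mathcal Q}\operatorname{tr}\boldsymbol\Psi\mathbf Q'.$$

Upward closure of $\mathcal Q$ forces $\boldsymbol\Psi\succeq\mathbf0$. Adding a small multiple of $\mathbf I$ preserves the inequality, so take $\boldsymbol\Psi\succ\mathbf0$.

Replace the input $\mathbf x$ by $\boldsymbol\Psi^{1/2}\mathbf x$, and each $\mathbf h_j$ by $\boldsymbol\Psi^{-1/2}\mathbf h_j$. Then $\mathbf r$ is achievable with total power $\operatorname{tr}\boldsymbol\Psi\mathbf Q$. By (F1) and Theorem 1, zero forcing achieves $\mathbf r/G$ with that power. Transforming back preserves nulling and contradicts the strict inequality.

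### D. Proof of Theorem 2

Write $G=G_1(C)$, $y_x=y(Ge^x)$, and $\alpha(x)=1/(Gy_x)$. The definitions give

$$\int_0^C\alpha(x)\,dx=1,\qquad1+\frac{e^x}{\alpha(x)}=e^{y_x},\qquad\alpha(x)\ln\Big(1+\frac{e^x}{\alpha(x)}\Big)=\frac1G.\tag{16}$$

*1) Achievability.* By Lemma 2, (F2), and convexity of $\mathcal Z(\mathbf p)$, it suffices to treat a successive-decoding vector with sum at most $C$. After relabeling the users, it has the form $r_j=x_j-x_{j-1}$, where $0=x_0\le\dots\le x_J\le C$ and

$$p_j|h_j|^2=e^{x_j}-e^{x_{j-1}}=\int_{x_{j-1}}^{x_j}e^x\,dx.$$

Serve each user with $r_j>0$ alone, for time $\alpha_j=\int_{x_{j-1}}^{x_j}\alpha(x)\,dx$ and with power $p_j/\alpha_j$. These times sum to at most one. Jensen's inequality and (16) give

$$\alpha_j\ln\Big(1+\frac{p_j|h_j|^2}{\alpha_j}\Big)\ge\int_{x_{j-1}}^{x_j}\alpha(x)\ln\Big(1+\frac{e^x}{\alpha(x)}\Big)dx=\frac{r_j}G.$$

*2) Converse.* Define the positive continuous functions

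$$w(x)=\frac1{y_x-1+e^{-y_x}},\qquad\lambda(x)=e^{-y_x}w(x).$$

The tangent bound $\ln z\le y_x-1+e^{-y_x}z$ implies

$$w(x)\,\alpha\ln(1+s/\alpha)\le\alpha+\lambda(x)s,\qquad\forall\,\alpha>0,\ s\ge0.\tag{17}$$

By (16), equality holds at $(\alpha,s)=(\alpha(x),e^x)$. Integrating this equality gives

$$\int_0^Cw(x)\,dx=G\Big(1+\int_0^C\lambda(x)e^x\,dx\Big).\tag{18}$$

Take $x_j=jC/J$, $|h_j|^2=1/\lambda(x_j)$, and $p_j=\lambda(x_j)(e^{x_j}-e^{x_{j-1}})$. Use the budgets $p_j$ in the uplink, and $P=\sum_jp_j$ in the downlink. In both cases, the vector with entries $r_j=C/J$ lies in $\mathcal C$.

By (F3), each mode of a linear scheme is dominated by an uplink mode with the same total power. Let $s_j$ be its received powers, and put $S=\sum_js_j$ and $\alpha_j=s_j/S$. Convexity in $\alpha_j$ gives

$$R_j\le-\ln\Big(1-\frac{\alpha_jS}{1+S}\Big)\le\alpha_j\ln(1+S).$$

By (17), $\sum_jw(x_j)R_j$ is at most one plus the total transmit power $\sum_j\lambda(x_j)s_j$. This is trivial for an idle mode. After time sharing, the weighted rate is at most $1+P$.

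As $J\to\infty$, (18) shows that $\sum_jw(x_j)r_j/(1+P)\to G$. Hence $\mathbf r/G'\notin\mathcal L$ for large $J$.

*3) Asymptotics.* Equation (9) can be written as

$$G=\int_{\ln G}^{C+\ln G}\frac{dz}{y(e^z)}.$$

Since $y(e^z)\le2z$, we must have $G\to\infty$ as $C\to\infty$. The identity $e^y=1+ye^z$ gives $y(e^z)=z+O(\ln z)$ for large $z$, so $1/y(e^z)=1/z+O(z^{-2}\ln z)$. Therefore

$$G=\ln(1+C/\ln G)+o(1).$$

It follows that $G\sim\ln C$, and substituting this back proves the claim.

### E. Proof of Theorem 3

*1) Upper bounds, and fixed $M$.* Equal time sharing gives $\Gamma_{\mathcal O}\le J$. Put $m_0=\min(J,M,\rho)$. Every achievable sum rate is at most $\rho$ and at most $\min(J,M)\ln(1+\rho)$, so it is at most $m_0\ln(1+\rho)$. Theorem 1 now gives both asserted upper bounds.

For the lower bound at fixed $M$, use one antenna and the downlink of Appendix D. For large $C$ we have $y_x\ge\ln G\ge2$, so $\lambda(x)\le1$ and $P\le e^C$. Also,

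$$1/\lambda(x)\le e^{2y_x}\le(Ge^C)^4.$$

Thus $P\max_j|h_j|^2\le e^{6C}$ for large $C$ and every $J$. Rescaling the gains and the budget gives

$$\sup_J\Gamma_{\mathcal L}\ge G_1\big(\tfrac16\ln\rho\big)=(1+o(1))\ln\ln\rho.$$

It remains to prove the lower bound in (10). Since $\Gamma_{\mathcal L}\ge1$, and $\Xi$ is bounded when $\rho$ is bounded, we may assume that $\rho$ exceeds a large absolute constant. The symbols introduced below are local to this proof.

*2) The channel.* Set

$$L=\ln\rho,\quad D=\lceil L^4\rceil,\quad d=\Big\lfloor\frac{\ln m_0}{6\ln D}\Big\rfloor,\quad n=\min\{J,\lfloor\log_4(L/8)\rfloor\},$$

$$N=(d+1)n,\quad\epsilon=\frac1{d+1},\quad g_l=e^{2^l},\quad\nu=2g_{2n}N,\quad B^2=\frac{2\nu D^{2d}}\epsilon.$$

For large $\rho$, we have $n\ge1$, $d+3\le L$, $N\le L^2$, and

$$2^{-n}\ln(1+3N)\le1.\tag{19}$$

Indeed, if $d=0$, then $N=n$ and (19) is elementary. If $d\ge1$, then $J\ge D^6$, so $2^n\ge\sqrt{L/32}$.

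Take the complete $D$-ary tree of depth $d$. Write $|a|$ for the depth of node $a$, and assign it an antenna with coordinate vector $\mathbf e_a$. Label the children of each node by the distinct $D$th roots of unity, and let $\omega_a$ be the label of $a$. If the strict ancestors of $a$ are $a_0,\dots,a_{|a|-1}$, in order from the root, define

$$\mathbf u_a=B\sum_{i<|a|}\omega_a^i\mathbf e_{a_i},\qquad\mathbf b_a=\mathbf e_a+\mathbf u_a.$$

At the root, $\mathbf u_a=\mathbf0$. Each node carries $n$ users $(a,l)$, $l=n+1,\dots,2n$, with channels and weights

$$\mathbf h_{a,l}=\sqrt{ND^{|a|}g_l/\rho}\ \mathbf b_a,\qquad w_{a,l}=D^{-|a|}2^{-l}.$$

If $d=0$, this uses one antenna and $n\le J$ users. If $d\ge1$, the numbers of antennas and users are each at most $2nD^d\le D^{6d}\le m_0$. Any remaining users get zero channels. Since $g_{2n}\le\rho^{1/8}$ and $D^{3d}\le\rho^{1/2}$,

$$\|\mathbf h_{a,l}\|^2\le\frac{ND^dg_{2n}(1+dB^2)}\rho\le\frac{N^2(2d+1)^2g_{2n}^2D^{3d}}\rho\le4L^6\rho^{-1/4}\le1.$$

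Write uplink powers as $p_{a,l}=\rho x_{a,l}/(ND^{|a|})$, and set

$$x_a=\sum_lx_{a,l},\qquad s_a=\sum_lg_lx_{a,l},\qquad X=\sum_aD^{-|a|}x_a.$$

Node $a$ contributes $s_a\mathbf b_a\mathbf b_a^H$ to the received covariance. The power constraint says that the time average of $X$ is at most $N$.

*3) A point of the capacity region.* Choose $g_lx_{a,l}=g_l-g_{l-1}$. Then $x_{a,l}\le1$, so $X\le N$. Decode the deepest nodes first, and decode the users of each node in decreasing order of $l$.

Once the deeper levels are cancelled, antenna $a$ receives only the users of node $a$. On that antenna, user $(a,l)$ sees noise plus interference $1+g_{l-1}-g_n\le g_{l-1}$. Its rate is at least $\ln(g_l/g_{l-1})=2^{l-1}$. By (F1), the downlink region $\mathcal C$ contains a point with weighted rate at least $N/2$.

*4) Linear rates at one node.* By (F3), it suffices to bound the uplink rates given by (3). Fix arbitrary $x_{a,l}\ge0$. Let $V_a=\sum_l2^{-l}R_{a,l}$, and define

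$$\boldsymbol\Sigma_a=\mathbf I+\sum_{c\ne a}s_c\mathbf b_c\mathbf b_c^H,\qquad\xi_a=\mathbf b_a^H\boldsymbol\Sigma_a^{-1}\mathbf b_a.$$

The SINR of user $(a,l)$ is

$$\frac{\xi_ag_lx_{a,l}}{1+\xi_a(s_a-g_lx_{a,l})}.$$

At most one user of the node has SINR above one, and the others contribute less than one to $V_a$ in total. For that one user, we use $1+\xi_ag_lx_a\le g_l(1+\xi_aN)(1+x_a/N)$. Together with $\ln(1+z)\le z$, this gives the two bounds

$$V_a\le\xi_as_a,\qquad V_a\le2+2^{-n}\ln(1+\xi_aN)+x_a/N.\tag{20}$$

*5) Jamming.* Call a node *active* if $s_a\ge\epsilon$. A *jammer* is a non-leaf node with at least $d$ active children. A node is *jammed* if it, or one of its descendants, is a jammer. Put $\nu_a=\nu$ for jammed nodes, and $\nu_a=1$ otherwise.

We will use the elementary inequality

$$\tau|z|^2+s|z+z'|^2\ge\frac{s\tau}{s+\tau}|z'|^2,\qquad\tau>0,\ s\ge0.\tag{21}$$

We claim that for every jammed node $a$ and every vector $\mathbf z$,

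$$\sum_{c\text{ strictly below }a}\big(|z_c|^2+s_c|\mathbf z^H\mathbf b_c|^2\big)\ge\nu|z_a|^2.\tag{22}$$

Choose a jammer at or below $a$. Let $i\le d$ be the depth of its children, and choose $i$ of its active children. For each of these, $\mathbf z^H\mathbf u_c=B\psi(\omega_c)$, where $\psi$ is one fixed polynomial of degree less than $i$ that has $\bar z_a$ as a coefficient. By (21), each chosen child contributes at least $(\epsilon/2)B^2|\psi(\omega_c)|^2$ to (22).

Distinct labels are at distance at least $4/D$. Every coefficient of a Lagrange basis polynomial on the chosen labels therefore has modulus at most $2^{i-1}/(4/D)^{i-1}=(D/2)^{i-1}$. Hence

$$|z_a|^2\le i(D/2)^{2i-2}\sum_c|\psi(\omega_c)|^2\le D^{2d}\sum_c|\psi(\omega_c)|^2.$$

The choice of $B$ now proves (22).

*6) Interference among siblings.* Let $\mathcal S$ be the set of children of one node. Let $\mathbf z_\circ$ be the projection of $\mathbf z$ onto the at most $d$ coordinates of their strict ancestors. Put $\tilde s_c=s_c\nu_c/(s_c+\nu_c)$.

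The subtrees below different siblings are disjoint. For $a\in\mathcal S$, (22) and then (21) give

$$
\begin{aligned}
\mathbf z^H\boldsymbol\Sigma_a\mathbf z
&\ge\|\mathbf z_\circ\|^2+\sum_{c\in\mathcal S}\nu_c|z_c|^2+\sum_{c\in\mathcal S\setminus a}s_c|\mathbf z^H\mathbf b_c|^2\\
&\ge\nu_a|z_a|^2+\mathbf z_\circ^H\Big(\mathbf I+\sum_{c\in\mathcal S\setminus a}\tilde s_c\mathbf u_c\mathbf u_c^H\Big)\mathbf z_\circ.
\end{aligned}
$$

Since $\xi_a=\max_{\mathbf z\ne\mathbf0}|\mathbf z^H\mathbf b_a|^2/(\mathbf z^H\boldsymbol\Sigma_a\mathbf z)$, Cauchy–Schwarz yields

$$\xi_a\le\frac1{\nu_a}+\chi_a,\qquad\chi_a:=\mathbf u_a^H\Big(\mathbf I+\sum_{c\in\mathcal S\setminus a}\tilde s_c\mathbf u_c\mathbf u_c^H\Big)^{-1}\mathbf u_a.\tag{23}$$

The same bound holds at the root, with $\chi_a=0$.

The matrix $\mathbf Y=\sum_{c\in\mathcal S}\tilde s_c\mathbf u_c\mathbf u_c^H$ has rank at most $d$. By the Sherman–Morrison formula,

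$$\sum_{a\in\mathcal S}\frac{\tilde s_a\chi_a}{1+\tilde s_a\chi_a}=\operatorname{tr}[\mathbf Y(\mathbf I+\mathbf Y)^{-1}]\le d.$$

Thus at most $d(1+1/\epsilon)=d(d+2)$ siblings have $\tilde s_a\chi_a>\epsilon$.

Call a non-root node *exceptional* if $\tilde s_a\chi_a>\epsilon$, or if it is active and its parent is not a jammer. Each sibling group contains at most $d(d+3)$ exceptional nodes. For every nonexceptional node, (23) and $s_a=\tilde s_a(1+s_a/\nu_a)$ imply

$$\xi_as_a\le\epsilon+2s_a/\nu_a.\tag{24}$$

*7) Summation.* Give node $a$ the mass $D^{-|a|}$, so that the total mass is $d+1$. There are three cases.

- *Exceptional nodes.* Their total mass is at most $d^2(d+3)/D\le1/L$. The bound $\|\mathbf h_{a,2n}\|\le1$ gives $\xi_aN\le\|\mathbf b_a\|^2N\le\rho e^{-4}$. By (20), $V_a\le L+x_a/N$.

- *Nonexceptional nodes that are jammed or inactive.* For a jammed node, $2s_a/\nu_a\le x_a/N$. For an inactive node, $2s_a/\nu_a\le2\epsilon$. By (20) and (24), $V_a\le3\epsilon+x_a/N$.

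- *Nonexceptional nodes that are active and unjammed.* Here (24) gives $\xi_a\le3$, so $V_a\le3+x_a/N$ by (19) and (20). If such a node is not the root, its parent is a jammer, so all its strict ancestors are jammed. Each root-to-leaf path therefore contains at most one such node, and their total mass is at most one.

Adding the three contributions gives

$$\sum_aD^{-|a|}V_a\le1+3\epsilon(d+1)+3+X/N=7+X/N.$$

After time sharing, every point of $\mathcal L$ has weighted rate at most $8$. Comparison with part 3) gives $\Gamma_{\mathcal L}\ge N/16$.

If $n=J$, then $N\ge J\ge\Xi$. Otherwise $n\ge\frac12\ln L$ and $\ln D\le5\ln L$ for large $\rho$, so

$$N\ge\max\big\{\tfrac12\ln L,\ \tfrac1{60}\ln m_0\big\}\ge\Xi/62.$$

This proves (10).

### F. Proof of Theorem 4

Put $\mathbf z=(\boldsymbol\mu,\lambda)$, and write (11) in slot $n$ as $\mathbf z[n+1]=[\mathbf z[n]+\beta\mathbf g[n]]^+$.

Condition on the branch of Algorithm 1 and on $\theta$. A user served with probability $\pi$ then has SNR at most $\|\mathbf v_j\|^2/\pi$. Since $\ln(1+x)\le\sqrt x$, its rate has second moment at most $\|\mathbf v_j\|^2\le p_{\max}g_{\max}$. Hence $\mathbb E\|\mathbf g[n]\|^2\le2B_0$ for a constant $B_0$ independent of $\beta$.

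Let $U^*$ denote the supremum in the theorem, and fix a policy attaining some $\bar{\mathbf r}\in\mathcal C'$. The current state is independent of $\mathbf z[n]$. Proposition 1, the choice of $\mathbf p_k$, and (7) therefore give

$$\mathbb E\Big[\sum_k\big(\boldsymbol\mu^T\mathbf R_k-\lambda\|\mathbf p_k\|_1\big)\ \Big|\ \mathbf z[n]\Big]\ge\boldsymbol\mu^T\bar{\mathbf r}/G-\lambda P.$$

Also, $U(\mathbf x)-\boldsymbol\mu^T\mathbf x\ge U(\bar{\mathbf r}/G)-\boldsymbol\mu^T\bar{\mathbf r}/G$. Adding these inequalities and taking the supremum over $\bar{\mathbf r}$ yields

$$\mathbb E\big[\mathbf z[n]^T\mathbf g[n]\big]\le\mathbb EU(\mathbf x[n])-U^*.$$

Consequently,

$$\mathbb E\|\mathbf z[n+1]\|^2-\mathbb E\|\mathbf z[n]\|^2\le2\beta\big(\mathbb EU(\mathbf x[n])-U^*+\beta B_0\big).$$

Sum over the first $N$ slots, and let $\bar{\mathbf x}_N$ be the time average of $\mathbb E\mathbf x[n]$. Concavity gives $U(\bar{\mathbf x}_N)\ge U^*-\beta B_0$. Boundedness of $U$ on $[0,KC]^J$ gives $\mathbb E\|\mathbf z[N]\|^2=O(N)$.

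Finally, $\mathbf z[N]\ge\beta\sum_{n<N}\mathbf g[n]$. For fixed $\beta$, it follows that

$$\bar P_N\le P+O(N^{-1/2}),\qquad\bar{\mathbf x}_N\le\bar{\mathbf R}_N+O(N^{-1/2})\mathbf1.$$

Monotonicity of $U$ and its uniform continuity on $[0,KC]^J$ complete the proof.
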